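# How Jellyfish Solve the Alternating Group Assignment Problem in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that finds an even permutation of minimum weight, for an arbitrary rational $n \times n$ weight matrix, in time $n^{O(\log n)}$ times a polynomial in the input length. The same bound follows for max pooling over the alternating group $A_n$, for the distance between $A_n$-orbits of point clouds, for the weighted shortest even directed cycle, and for membership in the even permutation polytope. The algorithm applies to every constraint on perfect matchings that is given by a polynomial of bounded degree.

## 1. Introduction

Learning from data with a symmetry requires two kinds of operation. The first is summation over the group, which produces linear equivariant layers. The second is optimisation over the group, which produces alignments, distances between orbits, matching losses and max filters (Cahill et al., 2022). For the symmetric group $S_n$ acting on a point cloud, the second operation is the assignment problem, which can be solved in polynomial time (Kuhn, 1955).

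For the alternating group, the first operation was described by Pearce-Crump (2023). He used the determinant, drawn as a *jellyfish*, to split the equivariant layers of $S_n$ into those of $A_n$. The simplest of the resulting layers sends $v_1 \otimes \dots \otimes v_n$ to $\sum_{\sigma \in A_n} \prod_i (v_i)_{\sigma(i)}$. Replacing the sum by a maximum, for positive inputs, and taking negative logarithms gives the *alternating assignment problem*

$$
\min_{\sigma \in A_n} \; \sum_{i=1}^{n} w(i,\sigma(i)). \tag{1}
$$

Restricting to even permutations makes the problem much harder. Even when all weights are $0$ or $1$, deciding whether (1) is zero contains Pólya's permanent problem, which was solved by Robertson, Seymour and Thomas (1999) and McCuaig (2004). For small integer weights, (1) can be solved with randomness by the algebraic method of Björklund, Husfeldt and Kaski (2022). To our knowledge, no subexponential algorithm was known for weights written in binary, and no deterministic subexponential algorithm was known even for small weights.

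In this paper, we remove both restrictions in quasi-polynomial time. The jellyfish appears only in the analysis. We use it to prove that an optimal permutation crosses one of polynomially many balanced cuts only a bounded number of times, which allows us to divide and conquer. We do not obtain polynomial time, and that question remains open.

Our contributions, which begin in Section 5, are the following.

1. We prove a separator theorem for minimum weight perfect matchings that are subject to a polynomial constraint of bounded degree.
2. We deduce a deterministic quasi-polynomial algorithm for all such problems, including (1).
3. We apply it to orbit distances, to shortest even cycles, and to the problem of Mirsky (1961) of recognising convex combinations of even permutation matrices.

## 2. Preliminaries

We write $[n] = \{1,\dots,n\}$. Paths and cycles are directed and simple, and a path may be a single vertex. *Disjoint* means vertex-disjoint.

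A *linkage* from $A$ to $B$, where $|A|=|B|$, is a family of $|A|$ disjoint paths that start in $A$ and end in $B$. For fixed $B$, the sets that have a linkage to some subset of $B$ are the independent sets of a matroid, called a gammoid (Perfect, 1968). By Menger's theorem, the rank of a set is the least number of vertices that meet all paths from it to $B$.

A set $R$ of vertices is *well-linked* if there is a linkage from $A$ to $B$ for all disjoint $A,B \subseteq R$ of equal size.

**Lemma 2.1.** *Let $R$ be well-linked in a digraph $D$, let $|X| \le t$, and suppose that $|R|>6t$. Then a unique strong component of $D-X$ contains all but at most $3t$ vertices of $R$. We call it the main component.*

*Proof.* Order the strong components topologically, and take the first one at which the running count of vertices of $R$ exceeds $t$. At most $t$ vertices of $R$ come before it, and at most $t$ lie in $X$. At most $t$ come after it, since otherwise $t+1$ disjoint paths would run backwards in the order and one of them would avoid $X$. Uniqueness follows from $|R|>6t$. ∎

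**Definition 2.2.** A *cylindrical wall* of order $N$ consists of disjoint cycles $C_1,\dots,C_N$, called *rings*, and disjoint paths $P_1,\dots,P_{2N}$, called *spokes*, such that

1. each $C_i \cap P_j$ is a non-empty path;
2. each ring meets the spokes in the cyclic order $P_1,\dots,P_{2N}$; and
3. the odd spokes run from $C_1$ to $C_N$ and the even spokes from $C_N$ to $C_1$, meeting the rings in order.

The one deep result that we use is the directed grid theorem of Kawarabayashi and Kreutzer (2015). We need the form in which the wall is attached to a given well-linked set; see Kawarabayashi, Kreutzer, Kwon and Xie (2023).

**Theorem 2.3 (Directed grid theorem).** *For every $N \ge 2$ there is a number $k(N)$ with the following property. If $R$ is well-linked in $D$ and $|R| \ge k(N)$, then $D$ contains a cylindrical wall of order $N$, together with $N$ disjoint paths from $R$ that end on distinct rings, and $N$ disjoint paths to $R$ that start on distinct rings.*

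*Remark 2.4.* Some authors require the linkages in a well-linked set to avoid its other vertices. This does not affect Theorem 2.3. Attach a new vertex to each member of $R$ by a $2$-cycle. The new vertices are well-linked in the stronger sense, and none of them can lie on a wall.

We also use the following elementary fact.

**Lemma 2.5 (Chvátal and Lovász, 1974).** *Every digraph has an independent set from which every vertex can be reached in at most two steps.*

## 3. The Sign, a Polynomial of Degree Two

Let $G$ be a bipartite graph with $n$ rows, $n$ columns and edge weights $w$. We identify a perfect matching with its permutation, and also with its indicator vector $(x_e)$. Over $\mathbb{F}_2$, the polynomial

$$
\operatorname{inv}(x)=\sum_{i<i',\; j>j'} x_{ij}\,x_{i'j'} \tag{2}
$$

counts inversions. Hence $\sigma$ is odd exactly when $\operatorname{inv}(\sigma) \neq 0$, and even exactly when $1+\operatorname{inv}(\sigma) \ne 0$.

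This is the only property of the alternating group that we need. We therefore fix an integer $d \ge 1$ and a prime field $\mathbb{F}$. All of the constants below depend only on $d$.

By clearing denominators, we may assume that the weights are integers. Replace the weight of the $i$-th edge $e$ by $2^{n^2+1}w(e)+2^{i}$. This preserves strict comparisons between matchings and gives distinct matchings distinct weights. We assume from now on that this has been done.

**Definition 3.1.** Let $q$ be a polynomial over $\mathbb{F}$ in the edge variables. A *solution* of $q$ is a perfect matching $M$ with $q(M) \neq 0$. A perfect matching is *$d$-optimal* if it is the lightest solution of some polynomial of degree at most $d$.

Our aim is to compute a short list that contains every $d$-optimal matching.

## 4. Symmetric Group

In this section, we collect the tools that come from the ordinary assignment problem. For the standard facts about minimum cost flows, see Ahuja et al. (1993).

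### 4.1 Cycle Families

Relabel the columns so that the lightest perfect matching of $G$ is the identity. Let $D$ be the digraph on $[n]$ with an arc $uv$ of weight $w(u,v)-w(u,u)$ for each edge $(u,v)$ of $G$ with $u \ne v$.

Every cycle of $D$ has weight at least $1$, so subtracting $1/n$ from every arc creates no negative cycle. Shortest path potentials therefore give new arc weights $c \ge 1/n$ with the same cycle weights.

The perfect matchings of $G$ are now the families $\mathcal{C}$ of disjoint cycles of $D$. Up to an additive constant, the weight of such a family is $c(\mathcal{C})$. The vertices that are not covered by $\mathcal{C}$ are the fixed points of the permutation.

**Lemma 4.1.** *A $d$-optimal family has at most $d$ cycles.*

*Proof.* On the subfamilies of $\mathcal{C}$, the polynomial $q$ is a non-zero multilinear polynomial of degree at most $d$, with one variable for each cycle. A monomial of least degree in it gives a solution that consists of at most $d$ of these cycles. Since $c>0$, this solution is $\mathcal{C}$. ∎

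### 4.2 Potentials

Let $\lambda(A,B)$ be the least weight of a linkage from $A$ to $B$. If it is finite, fix a linkage that attains it. The *residual network* of $(A,B)$ has two nodes $v^-,v^+$ for each vertex $v$, and the following arcs:

- $u^+ \to v^-$, of length $c(uv)$, for each arc $uv$ of $D$;
- $v^- \to u^+$, of length $-c(uv)$, for each arc $uv$ of the linkage;
- $v^+ \to v^-$ if $v$ is on the linkage, and $v^- \to v^+$ otherwise, in both cases of length $0$.

This network has no negative cycle. We write $\operatorname{dist}_{A,B}$ for its distance function. If $\operatorname{dist}_{A,B}(a^-,b^+)$ is finite, then $a \notin A$ and $b \notin B$, and augmenting along a shortest path gives

$$
\lambda(A \cup \{a\},B \cup \{b\}) \le \lambda(A,B)+\operatorname{dist}_{A,B}(a^-,b^+). \tag{3}
$$

A *potential* is a function $\phi$ from the nodes to $[-\infty,\infty]$ such that $\phi(y') \le \phi(y)+\operatorname{length}(yy')$ for every residual arc $yy'$. The functions $\operatorname{dist}(y,\cdot)$ and $-\operatorname{dist}(\cdot,y)$ are potentials. So is the pointwise $j$-th smallest of finitely many potentials.

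A path of $D$ need not be a path of the residual network. Nevertheless, a potential cannot oscillate much along it.

**Lemma 4.2.** *Let $\phi$ be a potential for $(A,B)$, let $\epsilon \in \{+,-\}$, and let $I$ be a closed interval of length $\rho>0$. Let $f(v)$ be the point of $I$ nearest to $\phi(v^\epsilon)$. Then every path $P$ of $D$ satisfies*

$$
\sum_{uv \in P} \max\{f(v)-f(u),0\} \le c(P)+|A|\rho .
$$

*Proof.* Let $\psi$ be $\phi$ rounded to $I$, and put $p(v)=\max\{\psi(v^+)-\psi(v^-),0\}$. Then $p$ vanishes off the linkage. The reversed arcs show that $\psi$ is non-decreasing along each path of the linkage, and so $\sum_v p(v) \le |A|\rho$.

For every arc $uv$ of $D$, we have $\psi(v^-) \le \psi(u^+)+c(uv)$. Hence $f(v)-f(u)$ is at most $c(uv)+p(v)$ if $\epsilon=+$, and at most $c(uv)+p(u)$ if $\epsilon=-$. Summing along $P$ gives the result. ∎

We say that an arc *crosses* a set if exactly one of its ends lies in the set.

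**Lemma 4.3.** *In the setting of Lemma 4.2, take at most $\ell$ paths, each of weight at most $\delta$. There is a point $\theta$ in the interior of $I$, which is not a value of $\phi$, such that at most $\ell(2\delta/\rho+2|A|+1)$ of their arcs cross $\{v : \phi(v^\epsilon) \le \theta\}$.*

*Proof.* By Lemma 4.2, the average over $\theta \in I$ of the number of times that one path leaves this set is at most $\delta/\rho+|A|$. A path enters a set at most once more than it leaves it. ∎

## 5. Alternating Group

The proof has three stages. We first use the determinant to show that the vertices covered by *every* solution can be cut off from any large well-linked set. We then deduce that widely spaced points of an optimal solution cannot be linked to each other cheaply. Finally, we turn the absence of cheap linkages into a balanced cut.

### 5.1 The Jellyfish Returns

This subsection does not involve weights, and $D$ may be any digraph on $[n]$. Let $\mathcal{J}$ be the space of $n \times n$ matrices, over the algebraic closure of $\mathbb{F}$, that are supported on the diagonal and on the arcs of $D$. Topological words refer to the Zariski topology.

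**Definition 5.1.** The *jellyfish twisted by $q$* is the polynomial on $\mathcal{J}$ given by

$$
Q(J)=\sum_{\sigma} q(\sigma)\operatorname{sgn}(\sigma)\prod_{i=1}^n J_{i,\sigma(i)},
$$

where $\sigma$ ranges over the families of disjoint cycles of $D$.

The monomials of $Q$ correspond bijectively to the solutions of $q$.

**Lemma 5.2.** *If $\deg q \le d$, then $Q$ vanishes on every matrix of nullity at least $d+1$.*

*Proof.* By linearity, we may take $q$ to be a product of $j \le d$ distinct variables. Then $Q(J)$ is either zero or, up to sign, a product of $j$ entries of $J$ and a minor of size $n-j$. ∎

Put $m=(d+1)^2$. We will produce a large nullity by changing only $m$ diagonal entries.

**Lemma 5.3.** *For every $Z$ in a dense open set of $m \times m$ matrices, there is a diagonal matrix $\Lambda$ such that $Z-\Lambda$ has nullity at least $d+1$.*

*Proof.* Index the coordinates by pairs $(i,j) \in [d+1]^2$. Let $u_i$ and $v_j$ be the indicator vectors of the pairs with first entry $i$ and with second entry $j$, respectively. Choose $Z_0$ with kernel spanned by the $u_i$ and left kernel spanned by the $v_j$.

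The variety of matrices of nullity at least $d+1$ is smooth at $Z_0$. Its tangent space there is given by the equations $v_j^{\top}Zu_i=0$. For diagonal $\Lambda$, the numbers $v_j^{\top}\Lambda u_i$ are exactly the diagonal entries of $\Lambda$. Hence the map that adds a diagonal matrix to a point of this variety has surjective differential at $(Z_0,0)$. Its image therefore contains a dense open set. ∎

Next, we locate a part of $D$ that can be tuned freely. Choose $g \ge 2m$ so that every invertible $m \times m$ matrix is a diagonal matrix times at most $g$ matrices of the form $I+\tau E_{i,i\pm1}$. Such a $g$ exists by Gaussian elimination, since every elementary matrix $I+\tau E_{ij}$ is an iterated commutator of these. Put

$$
t=6m, \qquad N=8m(g+2), \qquad k=\max\{k(N),\,10^5t\}.
$$

Given a wall of order $N$, divide its spokes into $8m$ groups of $2g+4$ consecutive spokes. A *sector* is one such group together with the parts of the rings between its first and last spokes. Distinct sectors are disjoint. Within a sector, we use the following terms.

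- The *inner spokes* are all but the first two and the last two.
- For $i \le m$, the *input* $a_i$ is the last vertex of $C_i$ on the second spoke. The *output* $b_i$ is the first vertex of $C_i$ on the penultimate spoke.
- The *patch* $\Gamma$ consists of the vertices of $C_i$ strictly between $a_i$ and $b_i$, for $i \le m$, and the vertices of the inner spokes between $C_1$ and $C_m$.

**Lemma 5.4.** *Let $R$ be a well-linked set of $k$ vertices, and take the wall given by Theorem 2.3. Suppose that $S$ meets the main component of $D-X$ whenever $|X| \le t$. Then there are a patch $\Gamma$ and a set $S' \subseteq S \setminus \Gamma$ of $m$ vertices such that $D-\Gamma$ contains a linkage from $S'$ to the inputs, and a linkage from the outputs to $S'$.*

The two linkages are allowed to intersect each other.

*Proof.* Suppose not. For each sector $j$, consider the two gammoids on $D-\Gamma_j$ that are given by linking to the inputs and linking from the outputs. Take a maximal subset of $S \setminus \Gamma_j$ that is independent in both. It has fewer than $m$ elements, and every vertex of $S \setminus \Gamma_j$ lies in its closure in one of the two gammoids.

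Menger's theorem now gives sets $X_j^{\mathrm{in}}$ and $X_j^{\mathrm{out}}$, each of size less than $m$, such that every $v \in S$ is blocked by sector $j$ in at least one of two ways:

- *forwards*, if $v \in \Gamma_j$ or every path in $D-\Gamma_j$ from $v$ to an input meets $X_j^{\mathrm{in}}$;
- *backwards*, if $v \in \Gamma_j$ or every path in $D-\Gamma_j$ from an output to $v$ meets $X_j^{\mathrm{out}}$.

The set $X_j=X_j^{\mathrm{in}} \cup X_j^{\mathrm{out}}$ meets at most $2m-2$ sectors. A digraph of out-degree at most $2m-2$ can be properly coloured with $4m-3$ colours. Hence there are three sectors, say $1,2,3$, none of which is met by the set $X_j$ of either of the other two. Put $X=X_1 \cup X_2 \cup X_3$, so that $|X| \le t$.

The main component of $D-X$ contains a ring. Indeed, each ring has a path from $R$ and a path to $R$. The set $X$ meets the ring or one of these paths for at most $3t$ rings. One of these paths has its end in $R$ outside the main component for at most $6t$ rings. Since $N>9t$, some ring has neither defect.

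Sector $1$ has an inner spoke in each direction that avoids $X$. It follows that, in $D-X$, every vertex $v$ of the main component can reach $\Gamma_1$ and can be reached from $\Gamma_1$.

Follow a path from $v$ in $D-X$ until it first meets one of the three patches, say $\Gamma_j$, and let $j'$ be either of the other two sectors. Some ring $C_i$ with $i \le m$ avoids $X_{j'}^{\mathrm{in}}$. Continue through sector $j$ to its last two spokes, use one of them to move to $C_i$, and follow $C_i$ to the input of sector $j'$. This walk avoids $\Gamma_{j'}$ and $X_{j'}^{\mathrm{in}}$.

So at most one of the three sectors blocks $v$ forwards. Symmetrically, at most one blocks it backwards. Since all three sectors block every vertex of $S$, the main component of $D-X$ misses $S$. This is a contradiction. ∎

**Lemma 5.5.** *For $S'$ as in Lemma 5.4, the rational map $J \mapsto (J^{-1})_{S',S'}$ from $\mathcal{J}$ to the $m \times m$ matrices has dense image.*

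*Proof.* It is enough to consider matrices $J=I-K$, where $K$ assigns a value to each arc. Among the arcs with an end in $\Gamma$, we give non-zero values only to the following:

- the arcs of $C_i$ from $a_i$ to $b_i$, for $i \le m$;
- on each inner spoke, the arcs of at most one piece that joins two consecutive rings among $C_1,\dots,C_m$.

These arcs form an acyclic network. Let $\Theta_{ij}$ be the sum, over its paths from $a_i$ to $b_j$, of the product of the arc values. The rings supply a diagonal factor of $\Theta$, and each inner spoke supplies a factor $I+\tau E_{i,i\pm1}$. By the choice of $g$, we can make $\Theta$ any invertible matrix.

Let $J_0$ be the restriction of $J$ to $D-\Gamma$, and put $Y=J_0^{-1}$. Write $a$ and $b$ for the sets of inputs and outputs. Give the value $1$ to the arcs of the linkage from $S'$ to $a$, and $0$ to the other arcs of $D-\Gamma$. Then $Y_{S',a}$ is a permutation matrix. Hence $Y_{S',a}$ is invertible for generic $J_0$, and the same is true of $Y_{b,S'}$. Fix $J_0$ for which both are invertible.

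Eliminating the vertices of $\Gamma$ and applying the Woodbury identity gives

$$
(J^{-1})_{S',S'}=Y_{S',S'}+Y_{S',a}\,(\Theta^{-1}-Y_{b,a})^{-1}\,Y_{b,S'} .
$$

As $\Theta$ varies, the right-hand side ranges over a dense set. ∎

We can now prove the key unweighted statement.

**Proposition 5.6.** *Let $R$ be a well-linked set of $k$ vertices in $D$. Suppose that $q$ has degree at most $d$, that it has a solution in $D$, and that every solution in $D$ covers every vertex of $S$. Then there is a set $X$ of at most $t$ vertices such that the main component of $D-X$ is disjoint from $S$.*

*Proof.* Suppose not, and take $S'$ from Lemma 5.4. The polynomial $Q$ is non-zero. It does not involve the diagonal entries indexed by $S$, because no solution fixes a vertex of $S$.

By Lemmas 5.3 and 5.5, there is an invertible $J \in \mathcal{J}$ with $Q(J) \ne 0$ such that $Z=((J^{-1})_{S',S'})^{-1}$ exists and $Z-\Lambda$ has nullity at least $d+1$ for some diagonal $\Lambda$.

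Let $E$ be the $n \times m$ matrix that includes the coordinates in $S'$, and put $J'=J-E\Lambda E^{\top}$. If $(Z-\Lambda)y=0$, then $u=J^{-1}EZy$ satisfies $E^{\top}u=y$ and $J'u=0$. So $J'$ has nullity at least $d+1$. But $Q(J')=Q(J) \ne 0$, which contradicts Lemma 5.2. ∎

### 5.2 Bringing Back the Weights

Put $r=3^k$ and $s=rk$. Suppose that some vertices of a cycle family $\mathcal{C}$ have been marked as *terminals*. The *lane* of a terminal runs along its cycle to the next terminal, which may be itself.

**Proposition 5.7.** *Let $\mathcal{C}$ be $d$-optimal and let $\Delta>0$. There do not exist a set $R$ of $k$ vertices and disjoint sets $Z_1,\dots,Z_r$, each of $k$ terminals on $\mathcal{C}$, such that*

1. *$\lambda(A,B) \le 2k\Delta$ for all disjoint $A,B \subseteq R$ of equal size;*
2. *$\lambda(R,Z_i) \le 2k\Delta$ and $\lambda(Z_i,R) \le 2k\Delta$ for all $i$; and*
3. *each of the $s$ lanes has weight at least $200\Delta$.*

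We would like to delete pieces of the lanes until every remaining piece is used by every solution, and then apply Proposition 5.6. However, these deletions could disconnect the remaining pieces from $R$. To prevent this, we protect a random half of the lanes from deletion.

*Proof.* Suppose that these sets exist, and that $\mathcal{C}$ is the lightest solution of $q$. Let $H$ be the union of the linkages in conditions 1 and 2. There are at most $3r$ of them, and so $c(H) \le 6s\Delta$.

Cut the lanes at the vertices of $H$, and call the pieces *ears*. Give each ear the *mass* $c(\text{ear})/c(\text{lane})$, and place this mass on its first vertex. Every lane has total mass $1$, and every vertex starts at most one ear.

List the paths of the linkages one after another. Let each vertex, at its first appearance in this list, occupy the next stretch of the real interval $[0,s]$, of length equal to its mass. Every lane then owns a subset of $[0,s]$ of measure $1$.

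*Step 1: choosing the protected lanes.* We claim that some of the lanes can be declared *protected* in such a way that

- (a) at least $s/3$ lanes are unprotected; and
- (b) every union of at most $43tr$ intervals in $[0,s]$ of measure at least $s/4$ contains mass from at least $s/20$ protected lanes.

Protect each lane independently with probability $1/2$. By Hoeffding's inequality, (a) fails with probability at most $e^{-s/18}$.

For (b), shrink the intervals so that they have integer ends. This loses measure at most $86tr \le 0.00086s$, and so leaves measure at least $s/5$. The number of possible shrunken sets is at most

$$
\sum_{j \le 0.00086s}\binom{s+1}{j} \le e^{s/100}.
$$

Each of them contains mass from at least $s/5$ lanes. The probability that fewer than $s/20$ of these lanes are protected is at most $e^{-s/40}$. A union bound proves the claim.

*Step 2: deleting ears.* Call an ear *removable* if its lane is unprotected and it is not an arc of $H$. A removable ear shares no arc with $H$. Starting from $H \cup \mathcal{C}$, delete the arcs of removable ears, one ear at a time, for as long as this is possible while keeping a solution of $q$. Let $D'$ be the resulting digraph on $[n]$. Let $S$ be the set of first vertices of the removable ears that remain.

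Every solution in $D'$ uses an arc of each remaining removable ear. The interior vertices of an ear have in-degree and out-degree one, so the solution uses the whole ear. Hence every solution in $D'$ covers $S$.

A solution in $D'$ weighs at least $c(\mathcal{C})$. Therefore, the deleted ears weigh at most $c(H)$ in total. The ears that are arcs of $H$ also weigh at most $c(H)$. By (a) and condition 3, the mass of $S$ is at least

$$
\frac{s}{3}-\frac{12s\Delta}{200\Delta} \ge \frac{s}{4}.
$$

Since $R$ is well-linked in $D'$, Proposition 5.6 gives a set $X$ with $|X| \le t$ such that the main component of $D'-X$ misses $S$. Let $\Omega$ be the complement of this component. It has mass at least $s/4$.

*Step 3: the contradiction.* Call a terminal *bad* if one of its two paths in condition 2 meets $X$ or has its end in $R$ lying in $\Omega$. By Lemma 2.1, each $Z_i$ contains at most $8t$ bad terminals. Both paths of any other terminal lie in the main component. Similarly, at most $4t$ paths of each linkage in condition 1 meet $\Omega$. Altogether, at most $20tr$ of the listed paths meet $\Omega$.

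A path that avoids $X$ meets a strong component of $D'-X$ in a subpath. Hence a path with $j$ vertices in $X$ meets $\Omega$ in at most $j+2$ subpaths. The numbers $j$ add up to at most $3tr$ over the list. Consequently, $\Omega$ occupies a union of at most $43tr$ intervals in $[0,s]$. By (b), it meets at least $s/20$ protected lanes.

However, protected lanes are present in $D'$. Such a lane lies in the main component unless it meets $X$ or has a bad terminal at one end. So at most $2t+16tr<s/20$ protected lanes meet $\Omega$. This is a contradiction. ∎

### 5.3 Finding a Balanced Cut

We come to the main structural result.

**Theorem 5.8.** *There are positive constants $\beta$, $\kappa$ and $n_0$ with the following property. Given $D$ and $c$ with $n \ge n_0$, we can compute in polynomial time a family $\mathcal{U}$ of vertex sets, each of size between $\beta n$ and $(1-\beta)n$, such that every $d$-optimal $\mathcal{C}$ has at most $\kappa$ arcs crossing some $U \in \mathcal{U}$.*

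*Proof.* Put

$$
\ell=2s+d, \qquad h=2k+3201, \qquad \gamma=\frac{1}{8\ell h}.
$$

Choose a rational $\eta>0$ with $4\eta \le \gamma$ and $2s\eta+k3^k\eta^2<1$. Put $\beta=\eta^2/4$, $\kappa=5\ell h$ and $n_0=\lceil 2k/\eta^2 \rceil$.

*Step 1: choosing a scale.* Call $(A,B)$ *admissible* if $|A|=|B|<k$ and $\lambda(A,B)<\infty$. For such a pair, let $\Delta_{A,B}$ be the least $\theta \le \infty$ for which at most $\eta^2n^2$ pairs $(a,b)$ have $\operatorname{dist}_{A,B}(a^-,b^+)>\theta$.

Let $\Delta_0$ be the largest of these numbers, attained at $(A^*,B^*)$. Since $c>0$, we have $\Delta_0 \ge \Delta_{\emptyset,\emptyset}>0$. Put

$$
\Delta=\min\{\Delta_0,\;c(D)+1\}, \qquad \delta=200\Delta .
$$

*Step 2: a large set on which $\mathcal{C}$ is light.* Fix a $d$-optimal $\mathcal{C}$. We claim that there are at most $\ell$ paths in $\mathcal{C}$, which we call *light*, and a set $W$, such that

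- (i) each light path has weight at most $\delta$, and every vertex of $\mathcal{C}$ in $W$ lies on a light path;
- (ii) $|W| \ge (1-2\eta)n$; and
- (iii) at most $2\ell h$ arcs of the light paths cross $W$.

If $\Delta<\Delta_0$, take $W=[n]$ and open each cycle of $\mathcal{C}$ into a path. The claim then follows from Lemma 4.1. So assume that $\Delta=\Delta_0$.

When $(A,Z)$ and $(Z,A)$ are both admissible, define two functions on the vertices.

- Let $g_1(v)$ be the least $\theta$ such that $\operatorname{dist}_{A,Z}(a^-,v^+) \le \theta$ for all but at most $\eta n$ vertices $a$.
- Let $g_2(v)$ be the least $\theta$ such that $\operatorname{dist}_{Z,A}(v^-,a^+) \le \theta$ for all but at most $\eta n$ vertices $a$.

These are order statistics of distances, so $g_1$ and $-g_2$ are restrictions of potentials. By Markov's inequality, each of $g_1$ and $g_2$ exceeds $\Delta$ on at most $\eta n$ vertices.

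Let $o_1,\dots,o_k$ be independent uniformly random vertices. We try to build the sets $Z_1,\dots,Z_r$ of Proposition 5.7 in $k$ rounds, starting from empty sets. In round $j$, put $A=\{o_1,\dots,o_{j-1}\}$ and do the following.

1. For each $i \in [r]$ in turn, form $g_1$ and $g_2$ from $A$ and $Z_i$. Mark as a new terminal the least unmarked vertex $z_i$ of $\mathcal{C}$ such that $g_1(z_i),g_2(z_i) \le 2\Delta$ and all lanes still weigh at least $\delta$. If there is no such vertex, stop and say that the process is *stuck*.
2. Reveal $o_j$. If, for some $i$, either $\operatorname{dist}_{A,Z_i}(o_j^-,z_i^+)$ or $\operatorname{dist}_{Z_i,A}(z_i^-,o_j^+)$ exceeds $2\Delta$, stop and say that the process *fails*. Otherwise, add each $z_i$ to $Z_i$.

By (3), the pairs that are used remain admissible. The process fails with probability at most $2rk\eta=2s\eta$.

Now fix two disjoint subsets of $[k]$ of equal size, and add the corresponding random sources and sinks one pair at a time. By (3), they have a linkage of weight at most $k\Delta$, except with probability at most $k\eta^2$. There are at most $3^k$ choices of the two subsets.

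By the choice of $\eta$, there is an outcome in which the process does not fail and all of these linkages exist. If the process completed all $k$ rounds in this outcome, then $R=\{o_1,\dots,o_k\}$ would have $k$ distinct elements and would contradict Proposition 5.7. Hence the process gets stuck.

Take $g_1$ and $g_2$ at that moment. Every vertex of $\mathcal{C}$ with $g_1,g_2 \le 2\Delta$ lies within weight $\delta$ before or after a terminal, or on a cycle of weight less than $\delta$. By Lemma 4.1, at most $2s+d$ paths of weight at most $\delta$ cover these vertices. These are the light paths.

Lemma 4.3 gives $\theta_1,\theta_2 \in (\Delta,2\Delta)$ such that each set $\{g_i \le \theta_i\}$ is crossed by at most $\ell h$ of their arcs. The claim now holds for

$$
W=\{v : g_1(v) \le \theta_1,\; g_2(v) \le \theta_2\}. \tag{4}
$$

*Step 3: splitting $W$.* Put $\mu(u,v)=\operatorname{dist}_{A^*,B^*}(u^+,v^+)$. This satisfies the triangle inequality, and $\mu(v,v)=0$.

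More than $\eta^2n^2$ pairs $(a,b)$ have $\operatorname{dist}_{A^*,B^*}(a^-,b^+) \ge \Delta$. For $a \notin A^*$, let $a'$ be the predecessor of $a$ on the linkage if $a$ lies on it, and let $a'=a$ otherwise. The map $a \mapsto a'$ is injective, and

$$
\operatorname{dist}_{A^*,B^*}(a^-,b^+) \le \mu(a',b).
$$

Since $kn \le \eta^2n^2/2$, more than $2\beta n^2$ pairs have $\mu \ge \Delta$.

Let $T^+$ be the set of vertices $z$ for which at least $\beta n$ vertices $v$ have $\mu(z,v) \ge \Delta/2$. Define $T^-$ in the same way, using $\mu(v,z)$. By the triangle inequality, every vertex lies in $T^+ \cup T^-$. For $z \in T^+$ and for $z \in T^-$, respectively, define the *balls*

$$
B^+(z)=\{v : \mu(z,v) \le \Delta/4\}, \qquad B^-(z)=\{v : \mu(v,z) \le \Delta/4\}.
$$

*Case 1: some ball has at least $\gamma n$ vertices.* Suppose that it is $B^+(z)$; the other case is symmetric. Lemma 4.3 gives $\theta \in (\Delta/4,\Delta/2)$ such that at most $\ell h$ arcs of the light paths cross $\{v : \mu(z,v) \le \theta\}$. Let $U$ be the intersection of this set with $W$.

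Then $|U| \ge (\gamma-2\eta)n \ge \beta n$. Since $z \in T^+$, we also have $|U| \le (1-\beta)n$. By (i), an arc of $\mathcal{C}$ that crosses $U$ either belongs to a light path or is one of at most $2\ell$ arcs at the ends of these paths. So at most $3\ell h+2\ell \le \kappa$ arcs of $\mathcal{C}$ cross $U$.

*Case 2: every ball has fewer than $\gamma n$ vertices.* Let $P$ be a light path. Apply Lemma 2.5 to the digraph on the vertices of $P$ in $T^+$ that has an arc $uv$ whenever $u \neq v$ and $\mu(u,v) \le \Delta/8$. We obtain vertices $y_1,\dots,y_j$, in order along $P$, whose balls $B^+(y_i)$ cover the vertices of $P$ in $T^+$. Moreover, $\mu(y_i,y_{i'})>\Delta/8$ whenever $i \ne i'$.

Apply Lemma 4.2 to the potential $\min_{i \text{ odd}} \operatorname{dist}_{A^*,B^*}(y_i^+,\cdot)$ and the interval $[0,\Delta/8]$. The function $f$ equals $0$ at $y_i$ for odd $i$, and equals $\Delta/8$ for even $i$. Hence

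$$
\lfloor j/2 \rfloor \, \Delta/8 \le \delta+k\Delta/8,
$$

and so $j \le h$. The same argument applies to $T^-$.

Thus all of the light paths are covered by at most $2\ell h$ balls, which contain at most $n/4$ vertices in total. Let $U$ consist of the least $\lceil n/4 \rceil$ vertices of $W$ outside these balls. By (i), no vertex of $\mathcal{C}$ lies in $U$, so no arc of $\mathcal{C}$ crosses it.

*Step 4: listing the cuts.* We compute $\Delta$ and $\mu$ by running through all admissible pairs. The set $W$ is either $[n]$ or of the form (4). In the latter case, it is determined by two sets of fewer than $k$ vertices and two thresholds. Each threshold has at most $n+1$ essentially different values.

Given $W$, the set $U$ is determined by a vertex, a sign and a threshold in Case 1, and by at most $2\ell h$ vertices and signs in Case 2. We let $\mathcal{U}$ consist of all of the resulting sets whose sizes lie between $\beta n$ and $(1-\beta)n$. ∎

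### 5.4 The Algorithm

The *moment vector* of a perfect matching lists the values at that matching of all multilinear monomials of degree at most $d$. It has at most $(n^2+1)^d$ coordinates. Algorithm 1 uses two procedures.

- $\mathrm{Cuts}(G)$ solves the ordinary assignment problem and returns the family of Theorem 5.8. Each $U$ is regarded as a set of rows together with the columns that are matched to them.
- $\mathrm{Prune}(\mathcal{L})$ scans a list of matchings in order of increasing weight. It discards each matching whose moment vector lies in the $\mathbb{F}$-span of the earlier ones.

**Algorithm 1.** $\mathrm{List}(G)$, a list that contains every $d$-optimal matching.

1. If $G$ has no perfect matching, return the empty list.
2. If $n<n_0$, apply $\mathrm{Prune}$ to the list of all perfect matchings and return the result.
3. Set $\mathcal{L}=\emptyset$.
4. For each $U \in \mathrm{Cuts}(G)$, and each matching $T$ of at most $\kappa$ edges between $U$ and its complement:
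   - let $G_1$ and $G_2$ be the subgraphs induced on $U$ and on its complement, with the ends of $T$ removed;
   - add $T \cup M_1 \cup M_2$ to $\mathcal{L}$ for all $M_1 \in \mathrm{List}(G_1)$ and $M_2 \in \mathrm{List}(G_2)$.
5. Return $\mathrm{Prune}(\mathcal{L})$.

The preceding results combine to give our main theorem.

**Theorem 5.9.** *Fix $d$ and a prime field $\mathbb{F}$. Given a bipartite graph with $n$ rows, $n$ columns and rational weights, and a polynomial $q$ over $\mathbb{F}$ of degree at most $d$, we can deterministically find a perfect matching of minimum weight subject to $q \ne 0$, or decide that there is none. The running time is $n^{O(\log n)}L^{O(1)}$, where $L$ is the input length. In particular, problem (1) can be solved in this time.*

*Proof.* We show by induction on $n$ that $\mathrm{List}(G)$ contains every $d$-optimal matching $M$. Suppose that $M$ is the lightest solution of $q$.

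The polynomial $q$ is a linear function of the moment vector. It vanishes on all lighter perfect matchings and not on $M$. Hence $\mathrm{Prune}$ never discards $M$, which settles the case $n<n_0$.

For $n \ge n_0$, Theorem 5.8 gives a choice of $U$ and $T$ for which $M=T \cup M_1 \cup M_2$, where $M_i$ is a perfect matching of $G_i$. In $q$, fix the variables outside $G_1$ at their values on $M$. The result has degree at most $d$, and $M_1$ is its lightest solution. So $M_1$ is $d$-optimal, and so is $M_2$ by the same argument. By induction, $M$ is added to $\mathcal{L}$.

Every returned list has at most $(n^2+1)^d$ members. Each call therefore does polynomial work and makes $n^{O(1)}$ recursive calls, on graphs with at most $(1-\beta)n$ rows. The depth of the recursion is $O(\log n)$, which gives the stated bound.

Finally, we return the lightest member of $\mathrm{List}(G)$ on which the given polynomial is non-zero. For (1), we take $d=2$, $\mathbb{F}=\mathbb{F}_2$ and $q=1+\operatorname{inv}$. ∎

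## 6. Distances, Cycles and Polytopes

In this section, *quasi-polynomial time* means deterministic time $n^{O(\log n)}L^{O(1)}$.

### 6.1 Distances

**Corollary 6.1.** *For two lists $u_1,\dots,u_n$ and $v_1,\dots,v_n$ of rational vectors, in any dimension, the squared orbit distance and the max filter*

$$
\min_{\sigma \in A_n}\sum_i \|u_i-v_{\sigma(i)}\|^2, \qquad \max_{\sigma \in A_n}\sum_i \langle u_i,v_{\sigma(i)}\rangle
$$

*can be computed exactly in quasi-polynomial time.*

Both quantities are instances of (1). Distances of this kind underlie the approach to antisymmetric functions of Dym, Lu and Mizrachi (2025).

### 6.2 Cycles

**Corollary 6.2.** *In an $n$-vertex digraph with non-negative rational weights, a lightest cycle with an even number of arcs can be found in quasi-polynomial time, if one exists.*

*Proof.* Give every fixed point weight zero, and apply Theorem 5.9 with $q=\operatorname{inv}$. Every even cycle is an odd permutation. Conversely, every odd permutation contains an even cycle of no greater weight. ∎

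### 6.3 Polytopes

**Corollary 6.3.** *We can decide in quasi-polynomial time whether a rational matrix is a convex combination of even permutation matrices, and find a separating inequality if it is not.*

*Proof.* For a polytope with $0/1$ vertices, exact separation reduces in polynomial time to exact linear optimisation (Grötschel, Lovász and Schrijver, 1988). Theorem 5.9 provides the latter. ∎

In particular, none of these problems is NP-hard unless every problem in NP can be solved in quasi-polynomial time.

## 7. Related Work

Mirsky (1961) asked for a description of the convex hull of the even permutation matrices, and Brualdi and Liu (1991) continued its study. Cunningham and Wang (2004) proved that it has superpolynomially many facets, and discussed the difficulty of testing membership in it.

Vazirani and Yannakakis (1989) showed that Pólya's permanent problem is equivalent to detecting an even directed cycle. Robertson, Seymour and Thomas (1999) and McCuaig (2004) solved this decision problem through a structure theorem for Pfaffian bipartite graphs. We do not use that theorem.

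The closest earlier work is that of Björklund, Husfeldt and Kaski (2022). They found a shortest even cycle in an unweighted digraph in randomised polynomial time, by computing the difference between a permanent and a determinant in characteristic four. Chen et al. (2026) gave faster randomised algorithms based on sums over odd permutations in characteristic two. For $q=\operatorname{inv}$, that sum is our polynomial $Q$. These methods store weights as exponents, so their running time grows with the numerical size of the weights. They are faster than ours for small weights. Our argument uses only the vanishing of $Q$ on matrices of large nullity, and never evaluates it.

Several of our ingredients have precedents. The count in Lemma 5.3 is the non-symmetric form of the bound of Ledermann (1937) in factor analysis. Colin de Verdière (1998) related the nullities of matrices supported on a graph to its treewidth. Cutting along distance thresholds is the basis of directed low-diameter decompositions, as in Bernstein, Nanongkai and Wulff-Nilsen (2022). The procedure $\mathrm{Prune}$ is the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof (2015). Jellyfish are due to Comes (2020).

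## 8. Conclusion

We have shown that linear optimisation over the alternating group can be carried out exactly, deterministically and in quasi-polynomial time. The determinant forces the vertices that are shared by all solutions to lie behind a small cut. This limits how often an optimal solution can cross the level sets of a flow potential, and the algorithm follows by recursion.

Two questions remain. The first is whether (1) can be solved in polynomial time. The second is whether the jellyfish layer $\sum_{\sigma \in A_n}\prod_i (v_i)_{\sigma(i)}$ can be approximated efficiently, to small relative error, on non-negative inputs.

## References

Ahuja, R. K., Magnanti, T. L., and Orlin, J. B. *Network Flows*. Prentice Hall, 1993.

Bernstein, A., Nanongkai, D., and Wulff-Nilsen, C. Negative-weight single-source shortest paths in near-linear time. In *FOCS*, 2022.

Björklund, A., Husfeldt, T., and Kaski, P. The shortest even cycle problem is tractable. In *STOC*, 2022.

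Bodlaender, H. L., Cygan, M., Kratsch, S., and Nederlof, J. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 243, 2015.

Brualdi, R. A. and Liu, B. The polytope of even doubly stochastic matrices. *J. Combin. Theory Ser. A*, 57, 1991.

Cahill, J., Iverson, J. W., Mixon, D. G., and Packer, D. Group-invariant max filtering. arXiv:2205.14039, 2022.

Chen, B., Cui, B., Li, H., Miao, X., and Wang, H. Fast odd-permutation sums in characteristic two and shortest even directed cycles. arXiv:2609.12021, 2026.

Chvátal, V. and Lovász, L. Every directed graph has a semi-kernel. In *Hypergraph Seminar*, Lecture Notes in Mathematics 411. Springer, 1974.

Colin de Verdière, Y. Multiplicities of eigenvalues and tree-width of graphs. *J. Combin. Theory Ser. B*, 74, 1998.

Comes, J. Jellyfish partition categories. *Algebr. Represent. Theory*, 23:327–347, 2020.

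Cunningham, W. H. and Wang, Y. On the even permutation polytope. *Linear Algebra Appl.*, 389, 2004.

Dym, N., Lu, J., and Mizrachi, M. Bi-Lipschitz ansatz for anti-symmetric functions. Preprint, 2025.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Kawarabayashi, K. and Kreutzer, S. The directed grid theorem. In *STOC*, 2015.

Kawarabayashi, K., Kreutzer, S., Kwon, O., and Xie, Q. A half-integral Erdős–Pósa theorem for directed odd cycles. In *SODA*, 2023.

Kuhn, H. W. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*, 2, 1955.

Ledermann, W. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, 2, 1937.

McCuaig, W. Pólya's permanent problem. *Electron. J. Combin.*, 11, 2004.

Mirsky, L. Even doubly-stochastic matrices. *Math. Ann.*, 144, 1961.

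Pearce-Crump, E. How jellyfish characterise alternating group equivariant neural networks. In *ICML*, 2023. arXiv:2301.10152.

Perfect, H. Applications of Menger's graph theorem. *J. Math. Anal. Appl.*, 22, 1968.

Robertson, N., Seymour, P. D., and Thomas, R. Permanents, Pfaffian orientations, and even directed circuits. *Ann. of Math.*, 150, 1999.

Vazirani, V. V. and Yannakakis, M. Pfaffian orientations, 0–1 permanents, and even cycles in directed graphs. *Discrete Appl. Math.*, 25, 1989.

## A. Limitations and Feasibility

Algorithm 1 is not practical. The constant in its exponent comes from the directed grid theorem and is enormous, even for $d=2$. That theorem enters only through Proposition 5.6, so a direct proof of this proposition with small constants would reduce the exponent.

The factor $\log n$ in the exponent has a different source. The cuts at each level of the recursion depend on the guesses made at all earlier levels, and we do not know how to share subproblems between different guesses.
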